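# Identifying inertia under persistent hidden shocks in nonlinear dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series can persist because its past affects its future (inertia), or because the hidden shocks that drive it are themselves persistent. In linear models the two explanations can be exchanged without changing the law of the data. We study whether they can be separated when the transition function and the Markov law of the shocks are both unknown and nonlinear, and no instrument or auxiliary variable is available. For smooth invertible systems with a nonresonant steady state, in any dimension and with any given lag orders, we show that (i) only finitely many models fit the data, with a sharp bound on their number, (ii) third derivatives of the observed log-density at one point generically single out the true model, and (iii) this determines the whole transition function and the shocks, up to relabeling. For scalar first-order systems we need no steady state: at most two models fit, and we describe every case in which two do.

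## 1 Introduction

We consider the problem of separating the dynamics of a system from the dynamics of the unobserved forces acting on it. Our running example is a central bank whose interest rate moves slowly. The bank may be smoothing its decisions, or it may be responding promptly to slowly changing conditions that the analyst does not see (Rudebusch, 2002). A one-time forced change of the rate has a lasting effect only in the first case. The same question arises for inventories (Blinder, 1986) and market structure (Berry and Compiani, 2023).

**Identifiability.** The linear version of the difficulty is classical (Griliches, 1967; Blinder, 1986). If $x_t=\lambda x_{t-1}+s_t$ and $s_t=\rho s_{t-1}+e_t$, then

$$x_t=(\lambda+\rho)x_{t-1}-\lambda\rho\,x_{t-2}+e_t. \tag{1}$$

The inertia $\lambda$ and the persistence $\rho$ can be swapped, whatever the law of the innovations $e_t$. For vector autoregressions, the competing linear models correspond to factorizations of a matrix polynomial (Gohberg et al., 1982). Ackerberg et al. (2023) find a related swap in moment conditions for production functions, and their simulations show it surviving nonlinearity. To our knowledge, it has remained open how large the ambiguity is without functional-form restrictions, and whether the full law of the data can remove it.

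**Identifiability with hidden shocks.** Existing nonlinear results rely on additional information or structure.

- Gouriéroux and Lee (2025) and Duffy and Mavroeidis (2026) study serially independent shocks.
- Morioka et al. (2021), Hızlı et al. (2024) and Virolainen (2026) use an auxiliary variable or regime, given which the shock is independent of the past state. Nasr-Esfahany et al. (2023) and Braun et al. (2026) use covariates similarly in static models. Berry and Compiani (2023) use instruments.
- Hu and Shum (2012) allow a hidden Markov state, which they label through a known functional of a conditional distribution. Their spectral method, also used by Feng et al. (2026), works with densities of the observation given its lag and the hidden state. These do not exist when the hidden state is the only noise.
- Dieball et al. (2026) estimate the drift and the noise correlation time of a scalar Langevin equation.

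**Our contributions.** We start from the key step of Hızlı et al. (2024), who build on Morioka et al. (2021). They augment the transition to a bijection, so that the shocks of two competing models are related by a map that may depend on the past state. They then remove this dependence by differentiating log-densities with respect to an auxiliary variable.

We let the *oldest observed lag* replace the auxiliary variable. Given the more recent lags, it is informative about the present only through the hidden shock. The resulting identity cannot force uniqueness, because of (1). It does become a recursion, which spreads agreement between two models from one point to the whole space (**Theorem 1**). At a steady state, the only freedom left is a choice of characteristic roots (**Theorem 2**). An explicit observable quantity generically decides that choice (**Theorem 3**). In the scalar first-order case we classify all exceptions (**Theorem 4**).

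## 2 An identifiable framework with persistent shocks

We first describe the model, then list the assumptions, and then state the results.

### 2.1 Our generative model

We observe states $x_t\in\mathbb R^K$ driven by hidden shocks $s_t\in\mathbb R^K$. Fix lag orders $n,m\ge1$ and put $N=n+m$. A model $\mathcal M=(f,q)$ specifies

$$x_t=f(x_{t-n},\dots,x_{t-1},s_t),\qquad s_t\mid\text{past states and shocks}\sim q(\cdot\mid s_{t-m},\dots,s_{t-1}).$$

The shock may enter nonadditively, and its components may be dependent.

**Augmented dynamics.** Let $f_{\rm aug}(x_{0:n-1},s)=(x_{0:n-1},f(x_{0:n-1},s))$. When this map is invertible, the shock is a function $s=r(w)$ of a *window* $w=x_{0:n}$. Write $r_j=\partial r/\partial x_j$. The *inertia* is the effect of past states with the shock held fixed:

$$A(w)=[A_0,\dots,A_{n-1}]=\frac{\partial f}{\partial x_{0:n-1}}\Big|_{s=r(w)}=-r_n^{-1}[r_0,\dots,r_{n-1}].$$

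A *path* $x_{0:N}$ contains the windows $w_j=x_{j:j+n}$ for $0\le j\le m$. The observed process is Markov of order $N$, with transition density

$$p(x_N\mid x_{0:N-1})=q\big(r(w_m)\mid r(w_0),\dots,r(w_{m-1})\big)\,|\det r_n(w_m)|. \tag{2}$$

We work with the score of the oldest lag and its $K\times K$ Jacobians, all of which are observable:

$$\sigma=\nabla_{x_0}\log p,\qquad \sigma_j=\partial\sigma/\partial x_j .$$

### 2.2 Identifiability theory

Let $\hat{\mathcal M}=(\hat f,\hat q)$ be a competing model with the same lag orders. The two models are *equivalent* if $\hat r=k\circ r$ for a diffeomorphism $k$ of $\mathbb R^K$. In that case $\hat f(\cdot,k(s))=f(\cdot,s)$, so the models differ by a relabeling of the shock and give the same counterfactual trajectories. We use the following assumptions.

- *(A0)* **Distribution matching.** Both models generate the same $p$.

- *(A1)* **Smoothness and bijectivity.** The maps $f_{\rm aug},\hat f_{\rm aug}$ are $C^\infty$ diffeomorphisms of $\mathbb R^{(n+1)K}$. The densities $q,\hat q$ are positive and $C^\infty$.

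- *(A2)* **Relevance of the oldest lag.** For every $x_{0:N-1}$, the matrix $\sigma_N$ is invertible for a dense set of $x_N$.

  For example, let $s_t=a(s_{t-m},\dots,s_{t-1})+e_t$ with centered Gaussian or Student innovations. Then (A2) holds if the Jacobians of $f$ and $a$ in their oldest lags are everywhere invertible.

- *(A3)* **Nonresonant steady state.** At some constant path $(x_*,\dots,x_*)$, we have $\sigma=0$ and $\sigma_N$ is invertible. Evaluating there, set
$$P(z)=\sum_{j=0}^N\sigma_jz^j .$$
The $NK$ complex zeros of $\det P$, called the *roots*, are distinct. No root is a product of between $2$ and $n+2$ roots, with repetitions allowed.

  In the example above, every steady state of the system with $e_t=0$ gives such a path. The condition on the roots excludes finitely many polynomial relations among them.

We call $\mathcal M$ *identifiable* if every $\hat{\mathcal M}$ satisfying (A0, A1) is equivalent to it. Assumptions (A2) and (A3) concern $p$ alone, so they place no further restriction on the competitor.

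Under (A3), each model splits the roots into two groups (Appendix A.1). Its $nK$ *inertial roots* are the zeros of $\det(z^nI-\sum_jA_jz^j)$ at the steady state. The other $mK$ are its *shock roots*. In (1), these are $\lambda$ and $\rho$.

**Remark.** Hızlı et al. (2024) list $s_{t-1}$ as a possible auxiliary variable. Their proof conditions both models on the same variable, so it applies when the lagged shock is supplied. If each model infers its own lagged shock, the swap (1) defeats identification for every innovation law.

### 2.3 Main theoretical contribution

All proofs are in Appendix A.

**Theorem 1 (Local agreement implies global agreement):** Assume (A0, A1, A2). If $A$ and $\hat A$ have the same derivatives of orders $0,\dots,n+1$ at one constant window $(x,\dots,x)$, then the models are equivalent.

**Theorem 2 (Identifiability up to a choice of roots):** Assume (A0, A1, A2, A3). Two models with the same inertial roots are equivalent. Hence at most $\binom{NK}{nK}$ inequivalent models generate $p$. This bound is attained for all $K,n,m$.

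To decide which roots are inertial, choose for each root $\mu$ nonzero vectors with $P(\mu)u_\mu=0$ and $l_\mu^\top P(\mu)=0$. Transposes involve no conjugation, and derivatives are extended complex-linearly. Let $\partial_\mu$ denote the derivative at the steady path in the direction $(u_\mu,\mu u_\mu,\dots,\mu^Nu_\mu)$, and put

$$\dot P_\mu(z)=\sum_{j=0}^N(\partial_\mu\sigma_j)z^j .$$

By (A3), zero is not a root, and neither is any ratio of two roots. For roots $\mu\ne\nu$ we can therefore define

$$g_{\mu\nu}=P(\nu/\mu)^{-1}P(0)\,l_\nu,\qquad 
\kappa(\mu,\nu)=2\,l_\nu^\top\dot P_\mu(\nu/\mu)\,g_{\mu\nu}-l_\nu^\top\dot P_\mu(0)\,l_\nu. \tag{3}$$

This number uses only second and third derivatives of $\log p$ at one point. Whether it vanishes does not depend on the scaling of $u_\mu$ and $l_\nu$.

**Theorem 3 (Identifiability of the transition function and the shocks):** Let $\mathcal M$ satisfy (A1, A2, A3).

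(a) If $\mu$ is an inertial root and $\nu$ is a shock root, then $\kappa(\mu,\nu)=0$.

(b) If $\kappa(\mu,\nu)\ne0$ whenever $\mu$ is a shock root and $\nu$ is an inertial root, then $\mathcal M$ is identifiable.

(c) The condition in (b) is generic. Fix $q$ and all derivatives of $f$ of order at most two at the steady state, except the Hessian $H$ in the oldest lag. Then the condition holds for every $H$ outside a union of at most $nmK^2$ proper affine subspaces. In particular, an arbitrarily small, compactly supported change of $f$ makes $\mathcal M$ identifiable.

The last result does not use (A3).

**Theorem 4 (Classification of scalar systems):** Let $K=n=m=1$. Assume (A1, A2), and that the conditional distribution function of $p$ is smooth in all three arguments. Then at most two inequivalent models generate $p$. There are two if and only if, after relabeling the shock,

$$s_t=a(s_{t-1})+e_t,\qquad c\big(f(x,s)\big)=b\big(s+c(x)\big)-a(s), \tag{4}$$

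where the innovations $e_t$ are i.i.d., the functions $a,b,c$ are smooth, and $c'$ never vanishes. The second model has shocks $\hat s_t=s_t+c(x_{t-1})$, which satisfy $\hat s_t=b(\hat s_{t-1})+e_t$.

Thus identification fails exactly when the state, on some scale, is the gap between two autoregressions driven by the same innovations, one of which is the shock.

## 3 Practical implementation using the score

Theorem 3 gives a direct procedure for recovering the steady-state inertia from $p$.

**Algorithm 1: Sorting the roots**

1. Solve $\sigma(x,\dots,x)=0$. Compute $P$, its roots and their null vectors, and check (A3).
2. Evaluate $\kappa(\mu,\nu)$ for all pairs of distinct roots.
3. Find a set $I$ of $nK$ roots such that $\kappa(\mu,\nu)=0$ for all $\mu\in I$, $\nu\notin I$.
4. Solve the linear equations $\sum_{j<n}A_j\mu^ju_\mu=\mu^nu_\mu$, $\mu\in I$, for $A$.

By Theorem 3(a), the true inertial roots always pass step 3. Under the condition of Theorem 3(b), no other set does. Step 4 then has a unique solution, because the vectors $(u_\mu,\dots,\mu^{n-1}u_\mu)$ are eigenvectors of the companion matrix of $A$ with distinct eigenvalues.

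Whenever only one set passes step 3, Theorem 2 certifies that every model matching $p$ has the correct transition function everywhere, up to relabeling the shock.

## 4 Examples

We answer four questions by exact calculation.

- *(Q1)* What do the results say about the usual additive model?
- *(Q2)* Is nonlinearity alone enough for identification?
- *(Q3)* Is the bound of Theorem 2 sharp?
- *(Q4)* Can nonresonance be dropped from Theorem 2?

### 4.1 Identifiable systems

**Additive shocks (Q1).** Let $x_t=F(x_{t-1})+s_t$ and $s_t=Bs_{t-1}+e_t$, with nondegenerate centered Gaussian $e_t$. Suppose that $B$ and every $F'(x)$ are invertible, that $F(0)=0$, and that (A3) holds at $0$. For a shock root $\mu$ and an inertial root $\nu$, formula (13) below gives

$$\kappa(\mu,\nu)=-2\,h_\nu^\top F''(0)[u_\mu,g_{\mu\nu}],$$

where $h_\nu$ is a left eigenvector of $F'(0)$ for $\nu$. If these $K^2$ numbers are nonzero, the model is identifiable, even against nonadditive and non-Gaussian competitors.

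For $K=1$ we need no steady state. The shock already has the form required in (4), with $a(s)=Bs$, so the proof of Theorem 4 applies without relabeling. Differentiating (4) in $x$ and in $s$, and eliminating $b'$, gives

$$c'(y)\big(F'(x)-c'(x)\big)=Bc'(x)\quad\text{for all }x,y .$$

The right side is nonzero, so $c'$ is constant and $F'=B+c'$. Hence every non-affine $F$ is identifiable.

### 4.2 Non-identifiable systems

**A nonlinear swap (Q2).** In (4), take Gaussian $e_t$, $c(x)=x$, $a(s)=s/4$ and $b(s)=3s/4+(\sin s)/8$. The two transitions are

$$f(x,s)=\tfrac34x+\tfrac12s+\tfrac18\sin(x+s),\qquad \hat f(x,\hat s)=\tfrac14x+\tfrac12\hat s+\tfrac18\sin\hat s .$$

The models generate the same data, although the inertia is at least $5/8$ in the first and equals $1/4$ in the second.

**Sharpness (Q3).** Choose distinct $\mu_1,\dots,\mu_{NK}\in(0.5,0.7)$. Any product of two or more of them is below $0.5$. Put $u_i=(1,\mu_i^N,\dots,\mu_i^{(K-1)N})^\top$.

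For $d\in\{n,N\}$, any $dK$ of the vectors $(u_i,\mu_iu_i,\dots,\mu_i^{d-1}u_i)$ are linearly independent. Indeed, their entries are $dK$ distinct powers of $\mu_i$, and a nonzero real polynomial with at most $dK$ monomials has fewer than $dK$ positive zeros.

Hence there is a monic matrix polynomial $M$ of degree $N$ with $M(\mu_i)u_i=0$ for all $i$. For each set $I$ of $nK$ indices, there is also a monic $R_I$ of degree $n$ with $R_I(\mu_i)u_i=0$ for $i\in I$. Divide $M$ on the right by $R_I$. The remainder has degree below $n$ and satisfies these last equations, so it vanishes. Thus $M=T_IR_I$ with $T_I$ monic of degree $m$.

Now let $\sum_jM_jx_{t+j}=e_{t+N}$ with standard Gaussian innovations. Here $P=-M_0^\top M$, so (A2) and (A3) hold. For each $I$, the shock $s_{t+n}=\sum_j(R_I)_jx_{t+j}$ is an autoregression with polynomial $T_I$. This gives $\binom{NK}{nK}$ models with different inertial roots.

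**Resonance (Q4).** Take a state $(x_t,x_t')\in\mathbb R\times\mathbb C$ with

$$x_t=x_{t-1}+s_t,\quad x'_t=\lambda x'_{t-1}+s'_t,\quad s_t=\tfrac12s_{t-1}+e_t,\quad s'_t=\rho s'_{t-1}+e'_t .$$

Let the innovations be independent Gaussians, with $e_t'$ rotation invariant. Choose $\lambda,\rho$ so that the roots $1,\frac12,\lambda,\bar\lambda,\rho,\bar\rho$ are distinct. For any real $\theta$, the shock $\hat s'_t=\exp(i\theta x_{t-1})s'_t$ satisfies

$$\hat s'_{t+1}=\rho\exp(i\theta s_t)\,\hat s'_t+\exp(i\theta x_t)\,e'_{t+1}.$$

By rotation invariance, $(s_t,\hat s'_t)$ is again a valid Markov shock. The resonance $\rho=1\cdot\rho$ thus allows a continuum of inequivalent models.

## 5 Discussion

Under (A1, A2, A3), dropping all functional-form restrictions leaves only the choice of roots familiar from linear models, and generic curvature settles that choice. Inertia can therefore be separated from shock persistence without instruments.

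The results have limits. We take the lag orders as given, and we assume that the shocks are exogenous and recoverable from the states. Assumption (A2) excludes systems in which some direction has no inertia. Beyond the scalar first-order case, we do not classify the exceptional models or treat systems that violate (A3). Finally, these are population results. Since $\kappa$ vanishes for linear models, estimation will be difficult near them, and finite-sample guarantees remain open.

## A Identifiability Theory

### A.1 The score of the oldest lag

Let $\tau(s_0,\dots,s_m)=\nabla_{s_0}\log q(s_m\mid s_0,\dots,s_{m-1})$ and $\tau_j=\partial\tau/\partial s_j$. In (2), $x_0$ occurs only in $w_0$, and $x_N$ only in $w_m$. Hence

$$\sigma=r_0(w_0)^\top\tau\big(r(w_0),\dots,r(w_m)\big),\qquad \sigma_N=r_0(w_0)^\top\tau_m\,r_n(w_m). \tag{5}$$

Every sequence $s_{0:m}$ arises from some path. So (A2) says exactly that $r_0$, or equivalently $A_0$, is invertible everywhere, and that for every $s_{0:m-1}$ the matrix $\tau_m$ is invertible for a dense set of $s_m$. This applies to both models.

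At the steady path of (A3), equation (5) gives $\tau=0$. Differentiating (5) there gives

$$P(z)=r_0^\top T(z)R(z),\qquad T(z)=\sum_{j=0}^m\tau_jz^j,\quad R(z)=\sum_{j=0}^nr_jz^j. \tag{6}$$

The inertial roots are the zeros of $\det R$, and the shock roots are the zeros of $\det T$. The two sets are disjoint because the roots are distinct.

### A.2 Augmented dynamics for two competing models

Put $D=\hat A-A$.

**Lemma 1.** The models are equivalent if and only if $D\equiv0$.

*Proof.* Following Hızlı et al. (2024), consider $\hat f_{\rm aug}^{-1}\circ f_{\rm aug}$. It maps $(x_{0:n-1},s)$ to $(x_{0:n-1},k(x_{0:n-1},s))$, where $k$ is a diffeomorphism in $s$. The chain rule gives

$$\partial k/\partial x_{0:n-1}=[\hat r_0,\dots,\hat r_{n-1}]+\hat r_nA=-\hat r_nD. \tag{7}$$

So $k$ depends on $s$ alone exactly when $D\equiv0$. ∎

For $v\in\mathbb R^{nK}$, define a vector field $V=(V_0,\dots,V_N)$ on paths by

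$$V_{1:n}=v,\qquad V_{j+n}=A(w_j)V_{j:j+n-1}\quad(0\le j\le m). \tag{8}$$

The equation with $j=0$ determines $V_0$, since $A_0$ is invertible. The others determine $V_{n+1},\dots,V_N$. Only $V_0$ depends on $x_0$.

**Lemma 2.** At every path, $\;\sum_{j=0}^N\sigma_jV_j+(\partial V_0/\partial x_0)^\top\sigma=0$.

*Proof.* By (8), each $r(w_j)$ has zero derivative along $V$. So does $\Lambda=\log q(r(w_m)\mid r(w_0),\dots,r(w_{m-1}))$, that is, $\sum_j\nabla_{x_j}\Lambda\cdot V_j=0$. Take the gradient in $x_0$ and use $\nabla_{x_0}\Lambda=\sigma$. ∎

The shock law has disappeared from this identity. By (A0), the field $\hat V$ built from $\hat A$ satisfies it with the same $\sigma$.

### A.3 Proof of Theorem 1: Local agreement implies global agreement

Call a partial derivative *simple* if it differentiates at most once in each block $x_j$. This includes the derivative of order zero. Let $Z$ be the closed set of windows at which all simple derivatives of $D$ vanish. A window has $n+1$ blocks, so by hypothesis $Z$ contains a constant window.

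We claim that if a path has $w_0,\dots,w_{m-1}\in Z$, then $w_m\in Z$. These first $m$ windows do not involve $x_N$. By (A2) and closedness of $Z$, it suffices to treat paths at which $\sigma_N$ is invertible.

Fix such a path. Call a smooth function defined near it *negligible* if all its simple derivatives in $x_1,\dots,x_N$ vanish at the path. By the Leibniz rule, negligible functions form an ideal. The entries of $D(w_0),\dots,D(w_{m-1})$ and of $\partial D(w_0)/\partial x_0$ are negligible.

Let $\delta=\hat V-V$, with the same $v$ in both fields. From (8),

$$\delta_{1:n}=0,\qquad \delta_{j+n}=A(w_j)\delta_{j:j+n-1}+D(w_j)\hat V_{j:j+n-1}. \tag{9}$$

The case $j=0$ gives $\delta_0=-A_0(w_0)^{-1}D(w_0)\hat V_{0:n-1}$, so $\delta_0$ and $\partial\delta_0/\partial x_0$ are negligible. The cases $1\le j<m$ show in turn that $\delta_{n+1},\dots,\delta_{N-1}$ are negligible. Subtracting the two instances of Lemma 2 gives

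$$\sigma_N\delta_N=-\sum_{j<N}\sigma_j\delta_j-(\partial\delta_0/\partial x_0)^\top\sigma ,$$

so $\delta_N$ is negligible too.

By (9) with $j=m$, the product $D(w_m)\hat V_{m:N-1}$ is then negligible for every $v$. The linear map $v\mapsto\hat V_{m:N-1}$ is a product of $m-1$ companion matrices. Each is smooth, and each is invertible because $\hat A_0$ is. Therefore $D(w_m)$ is negligible. Since $w_m$ does not involve $x_0$, this means $w_m\in Z$, which proves the claim.

Now start a sequence with $N$ copies of $x$ and continue it arbitrarily. Its first $m$ windows lie in $Z$, so by induction all its windows do. Every window occurs in such a sequence. Thus $D\equiv0$, and Lemma 1 applies. ∎

### A.4 Proof of Theorem 2: Identifiability up to a choice of roots

We show that each model gives an invariant field of subspaces for one observable map. We then compare Taylor coefficients, as in Poincaré's theory of normal forms (Arnold, 1988).

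Take $x_*=0$ and write $y=x_{0:N-1}$. By the implicit function theorem, near the steady path $\sigma=0$ is equivalent to $x_N=\gamma(y)$ for a smooth $\gamma$. Put $\Psi(y)=(x_{1:N-1},\gamma(y))$. Then $\Psi(0)=0$, and $C=\Psi'(0)$ is the companion matrix of $\sigma_N^{-1}P$. Its eigenvalues are the roots.

Let $\Pi(y)$ be the Jacobian of $y\mapsto(r(w_0),\dots,r(w_{m-1}))$. It is onto, since $r_n$ is invertible. Its kernel $\Delta(y)$ consists of the vectors $V_{0:N-1}$ from (8). At the path $(y,\gamma(y))$, Lemma 2 reads $\sum_j\sigma_jV_j=0$, which says $V_N=\gamma'(y)V_{0:N-1}$. Hence

$$\Psi'(y)V_{0:N-1}=V_{1:N}\in\Delta(\Psi(y)).$$

It follows that $\Pi(\Psi(y))\Psi'(y)=Q(y)\Pi(y)$ for a smooth $mK\times mK$ matrix $Q$.

In the coordinates $V_{0:n-1}$, the restriction of $C$ to $\Delta(0)$ is the companion matrix of $A$. Its eigenvalues are the inertial roots of $\mathcal M$. The matrix $Q(0)$ represents $C$ on the quotient by $\Delta(0)$, so its eigenvalues are the shock roots of $\mathcal M$.

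The subspaces $\hat\Delta(y)$ of the competitor are invariant under the same $\Psi$. Let $E(y)$ be the linear map $\hat V_{0:n-1}\mapsto\hat V_{0:N-1}$. Then $\Psi'(y)E(y)=E(\Psi(y))S(y)$, where $S(y)$ is the companion matrix of $\hat A(w_0)$. The eigenvalues of $S(0)$ are the inertial roots of $\hat{\mathcal M}$.

Combining the two relations, the matrix $Y=\Pi E$ satisfies

$$Y(\Psi(y))\,S(y)=Q(y)\,Y(y). \tag{10}$$

Suppose $Y$ has a nonzero Taylor term at $0$ of degree at most $n+1$. Let $Y_d$ be the nonzero homogeneous term of lowest degree $d$. Then (10) gives

$$Y_d(Cy)\,S(0)=Q(0)\,Y_d(y).$$

Diagonalize $C$, $S(0)$ and $Q(0)$ over $\mathbb C$. Any nonzero coefficient of $Y_d$ yields a relation

$$\nu=\mu\,\mu_1\cdots\mu_d ,$$

where $\nu$ is a shock root of $\mathcal M$, $\mu$ is an inertial root of $\hat{\mathcal M}$, and the $\mu_i$ are roots. For $d=0$ this is impossible, since the models have the same inertial roots. For $1\le d\le n+1$ it contradicts (A3).

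So all derivatives of $Y$ up to order $n+1$ vanish at $0$. The first block row of $Y$ is $r_n(w_0)D(w_0)$, so the same is true of $D$. Theorem 1 gives equivalence.

There are $\binom{NK}{nK}$ sets of $nK$ roots, and Section 4.2 shows that all of them can occur. ∎

### A.5 Proof of Theorem 3: Identifiability of the transition function and the shocks

We first express $\kappa$ in terms of the model. Fix a root $\mu$, a number $z\in\mathbb C$ and a vector $g\in\mathbb C^K$. Consider the directions $\xi=(\mu^ju_\mu)_{j=0}^N$ and $\eta=(z^jg)_{j=0}^N$. All derivatives below are taken at the steady state. By definition, $\dot P_\mu(z)g=\sigma''[\xi,\eta]$.

Write (5) as $\sigma=r_0^\top\Theta$, where $\Theta=\tau(r(w_0),\dots,r(w_m))$. By (6),

$$\Theta=0,\qquad \Theta'[\xi]=0,\qquad \Theta'[\eta]=r_0^{-\top}P(z)g .$$

Define matrix polynomials $\dot R$ and $J$ by

$$\dot R(z)g=r''[\xi_{0:n},\eta_{0:n}],\qquad J(z)g=r_0^\top\tau''\big[(\mu^jR(\mu)u_\mu)_{j=0}^m,\ (z^jR(z)g)_{j=0}^m\big].$$

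In particular, $\dot R(0)$ is the derivative of $r_0$ along $\xi_{0:n}$. Put $\Gamma=\dot R(0)^\top r_0^{-\top}$.

The restrictions of $\xi$ and $\eta$ to the window $w_j$ are $\mu^j\xi_{0:n}$ and $z^j\eta_{0:n}$. The product and chain rules therefore give

$$\dot P_\mu(z)=\Gamma P(z)+r_0^\top T(\mu z)\dot R(z)+J(z). \tag{11}$$

Since $P(0)=r_0^\top\tau_0r_0$, at $z=0$ this becomes

$$\dot P_\mu(0)=\Gamma P(0)+P(0)\Gamma^\top+J(0). \tag{12}$$

Substitute (11) with $z=\nu/\mu$, and (12), into (3). The matrix $P(0)$ is symmetric, being the Hessian of $\log p$ in $x_0$. So the terms containing $\Gamma$ are $2l_\nu^\top\Gamma P(0)l_\nu$ and its negative, and they cancel. We obtain

$$\kappa(\mu,\nu)=2\,h_\nu^\top\dot R(\nu/\mu)\,g_{\mu\nu}+2\,l_\nu^\top J(\nu/\mu)\,g_{\mu\nu}-l_\nu^\top J(0)\,l_\nu, \tag{13}$$

where $h_\nu^\top=l_\nu^\top r_0^\top T(\nu)$. By (6), $h_\nu^\top R(\nu)=0$.

**Part (a).** If $\mu$ is inertial, then $T(\mu)$ is invertible, so $R(\mu)u_\mu=0$ and $J\equiv0$. If $\nu$ is a shock root, then $R(\nu)$ is invertible, so $h_\nu=0$. Hence (13) vanishes.

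**Part (b).** Suppose a competitor has a different set of inertial roots. The two sets have the same size. So some $\mu$ is inertial only for $\hat{\mathcal M}$, and some $\nu$ is inertial only for $\mathcal M$. Part (a), applied to $\hat{\mathcal M}$, gives $\kappa(\mu,\nu)=0$, contrary to the hypothesis. The inertial roots therefore agree, and Theorem 2 applies.

**Part (c).** Differentiate $f(x_{0:n-1},r(w))=x_n$ twice. This shows that adding $H'$ to $H$ adds $-r_nH'$ to $\partial^2r/\partial x_0^2$, and leaves the other derivatives of $r$ of order at most two unchanged. So $P$, $T$, $R$ and $J$ are unchanged, and by (13), $\kappa(\mu,\nu)$ changes by

$$-2\,h_\nu^\top r_nH'[u_\mu,g_{\mu\nu}]. \tag{14}$$

Let $\nu$ be inertial. Then $T(\nu)$ is invertible, so $h_\nu^\top r_n\neq0$. The vectors $u_\mu$ and $g_{\mu\nu}$ are also nonzero. Choose a complex linear form $\phi$ that vanishes on neither, and a vector $e$ with $h_\nu^\top r_ne\ne0$. Then (14) is nonzero for the symmetric map $H'[\cdot,\cdot]=\phi(\cdot)\phi(\cdot)e$, and hence for its real or its imaginary part.

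Thus each of the $nmK^2$ numbers in (b) is a nonconstant affine function of the real tensor $H$. Its zero set is empty or a proper affine subspace.

Finally, choose a real $H'$ for which all these expressions (14) are nonzero. Add $\frac\varepsilon2\chi\,H'[x_0-x_*,x_0-x_*]$ to $f$, where $\chi(x_{0:n-1},s)$ is a smooth compactly supported cutoff equal to one near the steady state. For small $\varepsilon$, the map $f_{\rm aug}$ remains a diffeomorphism and $A_0$ remains invertible, so (A1, A2, A3) persist. The condition in (b) fails for only finitely many $\varepsilon$. ∎

### A.6 Proof of Theorem 4: Classification of scalar systems

Write paths as $(x,y,z)$. Changing the signs of the shocks if necessary, assume $r_1,\hat r_1>0$. Let $\Phi(x,y,z)$ be the conditional distribution function of $z$ given $(x,y)$. Let $G(s,s')$ be that of the next shock $s'$ given $s$. Then

$$\Phi(x,y,z)=G\big(r(x,y),r(y,z)\big).$$

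Substituting $x=0$, $y=f(0,s)$ and $z=f(y,s')$ shows that $G$ is smooth.

**At most two models.** The function $\Phi$ has zero derivative along the field (8), so

$$\Phi_x/A(x,y)+\Phi_y+\Phi_z\,A(y,z)=0. \tag{15}$$

Since $\Phi_z=p>0$, the value of $A$ at one point $(x,y)$ determines $A(y,z)$ for all $z$. A second application determines $A$ everywhere. At $(0,0,0)$, equation (15) is a quadratic equation for $A(0,0)$ with positive leading coefficient. By Lemma 1, there are at most two inequivalent models. If there are two, then $D$ vanishes nowhere.

**Both shocks have additive innovations.** Suppose there are two. Subtracting the two instances of (15) gives

$$\frac{G_s}{G_{s'}}\cdot\frac{r_0(x,y)}{r_1(y,z)}=\frac{\Phi_x}{\Phi_z}=\frac{A(x,y)\hat A(x,y)}{D(x,y)}\,D(y,z).$$

Hence $G_s/G_{s'}$ never vanishes. For fixed $y$, the maps $x\mapsto s$ and $z\mapsto s'$ are local diffeomorphisms, and every pair $(s,s')$ arises from some path. So the mixed derivative of $\log|G_s/G_{s'}|$ is zero on $\mathbb R^2$. We can therefore write

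$$G_s/G_{s'}=-\alpha'(s)/\beta'(s'),\qquad \alpha'\ne0,\quad\beta'>0 .$$

In the coordinates $(\alpha,\beta)$, which range over a product of open intervals, $G$ is constant along lines of slope one. Thus $G(s,s')=G_0(\beta(s')-\alpha(s))$, where $G_0$ is smooth, $G_0'>0$ and $0<G_0<1$.

The range of $\beta$ is all of $\mathbb R$. Suppose instead that it has a finite supremum $\bar\beta$. Since the range of $\alpha$ is open, $\bar\beta-\alpha(s)$ lies in the domain of $G_0$. Letting $s'\to\infty$ gives $G_0(\bar\beta-\alpha(s))=1$, a contradiction. The infimum is treated in the same way.

Relabel the shock by $\beta$. Then $G(s,s')=G_0(s'-a(s))$ with $a'\neq0$, which is the first equation in (4). The same argument gives $\hat G(\hat s,\hat s')=\hat G_0(\hat s'-b(\hat s))$ after relabeling the competitor.

**The innovations coincide.** Both models generate $\Phi$. With $\psi=\hat G_0^{-1}\circ G_0$, this says

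$$\hat r(y,z)-b(\hat r(x,y))=\psi\big(r(y,z)-a(r(x,y))\big).$$

Differentiating in $x$ and $z$ gives $\psi''=0$. After rescaling $\hat s$ and adding a constant to $b$, we may take $\psi$ to be the identity. Then

$$\hat r(y,z)-r(y,z)=b(\hat r(x,y))-a(r(x,y)).$$

The left side does not depend on $x$, and the right side does not depend on $z$. Both therefore equal a function $c(y)$. The left side gives $\hat s=s+c(x)$, and the right side then gives the second equation in (4). By (7), $c'=-\hat r_1D$ never vanishes.

**Converse.** Assume (4), and put $\hat s_t=s_t+c(x_{t-1})$. Then

$$\hat s_{t+1}=a(s_t)+e_{t+1}+c(x_t)=b(\hat s_t)+e_{t+1}.$$

With $\hat f(x,\hat s)=f(x,\hat s-c(x))$, this defines a model satisfying (A0, A1). It is not equivalent to $\mathcal M$, because $c$ is not constant. ∎
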